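# Online Learning of Convex Partitions in Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives polynomial-time algorithms for predicting the vertex labels of a graph, presented in adversarial order, when every label class is geodesically convex. Let $n$ be the number of vertices and $h$ the order of the largest clique minor. For two classes the algorithm makes $O(h^2\log n)$ mistakes. The best previous polynomial-time bound in these parameters was $O(h^4\log n)$, and it required the learner to choose the order of the vertices. For $k$ classes we obtain $O(h^2k^2\log n)$ and $O(h^8k\log k\log n)$ mistakes. The second bound is optimal up to a factor $O(\log k)$ for bounded $h$, and in particular for planar graphs. The algorithms are deterministic and know neither $h$ nor $k$, and the degree of their running time is an absolute constant. They use a family of $n^3$ vertex sets, called rooted shadows, that distinguishes disjoint convex sets. All proofs are given in the appendix.

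## 1. Introduction

Node classification asks for the labels of the vertices of a known graph, given the labels of some of them. It is a standard model of learning on social, biological and similarity networks. In the online version, an adversary presents the vertices one at a time, the learner predicts each label before seeing it, and performance is measured by the number of mistakes (Littlestone, 1988).

Most guarantees for this problem depend on the number of edges that join different classes, either in the graph or in a spanning tree (Herbster et al., 2005, 2008; Cesa-Bianchi et al., 2013). This number can be large for very simple labellings. For example, every spanning tree of an $m\times m$ grid has more than $m/2$ edges across some horizontal or vertical line.

An alternative assumption is that each class is geodesically convex, meaning that it contains the shortest paths between its members (Bressan et al., 2021; Thiessen & Gärtner, 2021). When there are two classes, they are called halfspaces. Their VC dimension is $O(h)$ by a theorem of Duchet & Meyniel (1983), so the Halving algorithm makes $O(h\log n)$ mistakes (Thiessen & Gärtner, 2022). Halving is not efficient, however. It is NP-complete to decide whether a graph has a nontrivial halfspace (Artigas et al., 2011), or a halfspace that agrees with a given sample (Seiffarth et al., 2023). See Nair (2026) for recent work on the latter problem.

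Efficient algorithms have been obtained by restricting the graph, the convexity or the adversary. Thiessen & Gärtner (2022) treat graphs that are covered by few shortest paths or exclude a $K_{2,t}$ minor. Neither condition covers planar graphs. Bressan et al. (2024, 2025) treat monophonic halfspaces, which must contain all induced paths between their members. The closest work is by Sokolov et al. (2025). They learn geodesic halfspaces of any graph in polynomial time with $3(h+1)^4\ln n$ mistakes, in the self-directed model, where the learner chooses the next vertex. Their method uses quadruples of vertices whose shortest paths cross, and it relies on asking for the labels of selected vertices first.

These results leave the following question open. Can geodesic halfspaces be learned in adversarial order, in polynomial time, with $\mathrm{poly}(h)\log n$ mistakes? More generally, can convex partitions be learned with polynomial dependence on the number of classes? We answer both parts affirmatively. The contributions are as follows.

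- We show that, under any distribution on the vertices, the shortest paths joining two random pairs meet with probability at least $1/(64h^2)$. We deduce that an explicit family of $n^3$ sets distinguishes distributions on disjoint convex sets.
- We learn halfspaces with $O(h^2\log n)$ mistakes, intersections of $t$ halfspaces with $O(h^2t^2\log n)$ mistakes, and convex $k$-partitions with $O(h^2k^2\log n)$ mistakes.
- We reduce the dependence on the number of classes to $k\log k$, and show that a linear dependence is necessary.

Our upper bounds hold for every order, so they also hold in the self-directed model.

Section 2 fixes the notation. Section 3 introduces rooted shadows and states their properties. Section 4 presents the algorithms. Section 5 gives lower bounds and treats monophonic partitions, and Section 6 concludes.

## 2. Preliminaries

Let $G=(V,E)$ be a connected graph with $n\ge 2$ vertices. A vertex set is *connected* if it induces a connected subgraph. Two disjoint sets are *adjacent* if an edge joins them. We write $\partial U$ for the set of vertices outside $U$ that have a neighbour in $U$. The *Hadwiger number* $h$ of $G$ is the largest number of nonempty connected sets that are pairwise disjoint and pairwise adjacent. Planar graphs have $h\le4$. The treewidth and clique number of $G$ are denoted by $\mathrm{tw}$ and $\omega$. The symbol $\log$ denotes the logarithm to base two.

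**Definition 1 (Convexity).** An *interval system* assigns to each pair $a,b\in V$ a connected set $I(a,b)=I(b,a)$ containing $a$ and $b$. A set $C$ is *convex* if $I(a,b)\subseteq C$ for all $a,b\in C$. It is a *halfspace* if $V\setminus C$ is also convex. A *convex $k$-partition* is a partition of $V$ into at most $k$ nonempty convex sets, where $k\ge2$.

**Example 1.** Give the edges positive lengths and let $I(a,b)$ consist of all vertices on shortest paths from $a$ to $b$. This defines *geodesic* convexity, and the sets $I(a,b)$ are computable in polynomial time. In a grid with unit lengths the convex sets are the rectangles. Keeping just one shortest path for each pair gives a weaker requirement on the classes, which our results also cover.

The learner is given $G$ and $I$. A convex $k$-partition with classes $C_i$ is hidden. In each round the learner receives a vertex $x$, predicts a label, and is then told the label $y$ with $x\in C_y$.

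The *quotient graph* $Q$ has one vertex for each class, and two vertices are joined when their classes are adjacent. Nonempty convex sets are connected, so $Q$ is a minor of $G$ and has Hadwiger number at most $h$. The learner does not know $Q$.

## 3. Rooted shadows with their properties

We first measure how often intervals meet.

**Definition 2 (Crossing constant).** For a probability distribution $\mu$ on $V$, let
$$\gamma(\mu)=\Pr\{I(a,b)\cap I(c,x)\neq\emptyset\},$$
where $a,b,c,x$ are independent with law $\mu$. The *crossing constant* is $\gamma=\min_\mu\gamma(\mu)$.

**Theorem 1.** *Every interval system on $G$ satisfies*
$$\gamma\ \ge\ \max\left\{\frac1{64h^2},\ \frac1{4(\mathrm{tw}+1)}\right\}.$$

Inequalities of this kind, with other polynomials in $h$, are known. Biswal et al. (2010) bound the number of intersections in flows on minor-free graphs, and Sokolov et al. (2025) count crossing quadruples. Like those of Biswal et al. (2010) and Korhonen & Lokshtanov (2024), our proof builds a minor from randomly sampled paths.

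Next we turn crossings into features. Fix a vertex $r$, called the root, and put
$$J_r(c,x)=\bigcup_{u\in I(r,c),\ v\in I(r,x)} I(u,v).$$
This set is symmetric in $c$ and $x$. It is contained in every convex set that contains $r$, $c$ and $x$.

**Definition 3 (Rooted shadow).** For $a,b,c\in V$, the corresponding *shadow with root $r$* is
$$F_r(a,b,c)=\{x\in V:\ I(a,b)\cap J_r(c,x)\ne\emptyset\}.$$
We say that a set $D$ *screens* $x$ from $r$ if $D\cap I(r,x)\neq\emptyset$.

Every set screens its own members. On the path $1,\dots,n$ with root $1$, the shadow $F_1(a,a,1)$ is the threshold set $\{x:x\ge a\}$. The next result shows that shadows can play the role of thresholds in any graph.

**Theorem 2 (Separation property).** *Let $C$ and $D$ be disjoint convex sets and let $r\in C$. Let $\nu$ be a distribution on $C$, and let $\mu$ be a distribution on the vertices that $D$ screens from $r$. For every $K>0$ there is a shadow $F$ with root $r$ such that*
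$$\mu(F)-K\nu(F)\ \ge\ \frac{\gamma}{1+K}.$$

Theorem 2 does not require a halfspace that separates $C$ from $D$. This matters when there are more than two classes, because such a halfspace need not exist.

## 4. Efficient algorithms for convex partitions

We begin with a single convex set $C$ and a known vertex $r\in C$. The learner should *accept* the members of $C$ and *reject* the other vertices. Algorithm 1 is the Winnow algorithm of Littlestone (1988), with rooted shadows as features. Bressan et al. (2024) applied Winnow to monophonic halfspaces with a different family of features.

> **Algorithm 1. Rooted Shadow Winnow (RSW)**
>
> **Input:** The interval system and a root $r$.
>
> Give each of the $n^3$ shadows $F_r(a,b,c)$, counted with multiplicity, weight $1$. For each presented vertex $x$:
>
> 1. Reject $x$ if the shadows containing $x$ have total weight at least $n^3$. Otherwise accept $x$.
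> 2. After a false acceptance, double the weight of every shadow containing $x$.
> 3. After a false rejection, halve the weight of every shadow containing $x$.

Throughout, put $M=64\gamma^{-1}\log n$. By Theorem 1,
$$M=O(\min\{h^2,\mathrm{tw}\}\log n).$$

**Theorem 3.** *Let $C$ be convex and let $r\in C$. Let $D_1,\dots,D_t$, with $t\ge1$, be convex sets disjoint from $C$. Suppose that every presented vertex outside $C$ is screened from $r$ by some $D_j$. Then RSW makes at most $t^2M$ mistakes.*

The sets $D_j$ appear only in the analysis, and RSW is never told which of them screens a vertex.

**Corollary 1.** *There are deterministic online algorithms that learn*

*(i) a halfspace with at most $M+1$ mistakes;*

*(ii) an intersection of $t$ halfspaces with at most $t^2M+1$ mistakes;*

*(iii) a convex $k$-partition with at most $\binom k2M+k$ mistakes.*

Part (iii) uses one copy of RSW for each pair of classes. To improve the dependence on $k$ we use one copy for each class. The difficulty is that a class with many neighbours in $Q$ may need a large value of $t$. We therefore give priority to the classes that have been easy to learn, so that a difficult class only has to be distinguished from other difficult classes. The level mechanism resembles the usual online algorithm for decision lists (see Blum, 1998), combined with doubling budgets.

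> **Algorithm 2. Levelled Shadow Winnow (LSW)**
>
> **Input:** The interval system.
>
> Each label $i$ seen so far has a root $r_i$, a level $\ell_i$ and a copy of RSW with root $r_i$. For each presented vertex $x$:
>
> 1. Among the labels whose copies accept $x$, predict one of least level. If there is none, predict a dummy label.
> 2. Receive the true label $y$. If the prediction was correct, go to the next round.
> 3. If $y$ is new, set $r_y=x$ and $\ell_y=0$, start a copy for $y$, and go to the next round.
> 4. If the copy of $y$ rejected $x$, update it for a false rejection. Otherwise update the copy of the predicted label for a false acceptance.
> 5. If the updated copy, belonging to label $i$, has now received $2^{\ell_i}$ updates, increase $\ell_i$ by one and replace the copy by a fresh one with the same root.

The analysis rests on a property of the quotient graph. For $A\subseteq V(Q)$ and $i\in A$, let $\kappa(i,A)$ be the least size of a set $Z\subseteq V(Q)\setminus\{i\}$ that meets every path from $i$ to $A\setminus\{i\}$. The set $Z$ may contain vertices of $A$.

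**Theorem 4.** *Let $Q$ have at most $k$ vertices and Hadwiger number at most $h$. Let $A'\subseteq A\subseteq V(Q)$ with $|A'|\ge|A|/4>0$. Then some $i\in A'$ satisfies*
$$\kappa(i,A)\le 2^{18}h^3\sqrt{k/|A|}.$$

The square root in Theorem 4 offsets the square in Theorem 3, so each level costs a number of mistakes that is linear in $k$.

**Theorem 5.** *On every convex $k$-partition and in every order, LSW makes*
$$O(h^6Mk\log k)=O(h^8k\log k\log n)$$
*mistakes.*

**Proposition 1.** *Given the sets $I(a,b)$, the algorithms of Corollary 1 and Theorem 5 use $O(n^5)$ operations for each root. In each round they use $O(n^3)$ arithmetic operations for each copy of RSW, on numbers of polynomial bit length.*

**Example 2.** Let $G$ consist of $k-1$ long paths with a common endpoint. Let the outer part of each path be a class, and let the remainder be the central class. Applied directly to the central class, Theorem 3 gives the bound $(k-1)^2M$. Each outer class needs only $t=1$, so its level in LSW never exceeds $1+\log M$. Once the central class passes this level, its copy is updated only on its own members. The total is therefore $O(kM)$.

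## 5. Optimality studies

### 5.1. Lower bounds

**Proposition 2.** *Let $k$ be even, $h\ge2$ and $n\ge kh$. There is a connected graph with $n$ vertices and Hadwiger number at most $h$ on which every deterministic learner can be forced to make*
$$\frac k2\max\{h,\ \lfloor\log(n/k)\rfloor\}$$
*mistakes on a geodesically convex $k$-partition.*

For bounded $h$ and $k\le\sqrt n$, this is $\Omega(k\log n)$, so Theorem 5 is optimal up to a factor $O(\log k)$. The same holds whenever $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. This is the sense of the optimality claim in the abstract, and the comparison includes learners with unlimited running time. Table 1 compares the bounds for two classes.

*Table 1. Mistake bounds for geodesic halfspaces.*

| Method | Order of vertices | Polynomial time on all graphs | Mistakes |
|---|---|---|---|
| Halving (Thiessen & Gärtner, 2022) | adversarial | no | $O(h\log n)$ |
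| Sokolov et al. (2025) | chosen by the learner | yes | $O(h^4\log n)$ |
| Corollary 1 | adversarial | yes | $O(\min\{h^2,\mathrm{tw}\}\log n)$ |

### 5.2. Monophonic partitions

A set is *monophonically convex* if it contains every induced path between two of its members. Such sets are geodesically convex for unit lengths, so the results above apply. In this case the clique number can replace the Hadwiger number. The reason is that each component of the complement of such a set attaches to it along a clique (see Duchet, 1988). This is also the collapsibility condition of Asmussen & Edwards (1983). Combining it with the path embedding of Herbster et al. (2008) extends the $O(\omega\log n)$ bound of Bressan et al. (2024) from two classes to any number.

**Proposition 3.** *A partition into at most $k$ monophonically convex sets can be learned online, in polynomial time, with at most $4k\omega(1+2\log n)$ mistakes.*

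## 6. Conclusion and Discussion

Convex partitions of a graph can be learned in adversarial order, in polynomial time, with a number of mistakes that is polynomial in the Hadwiger number, nearly linear in the number of classes and logarithmic in the number of vertices. This is possible even though finding a consistent partition is NP-hard, because the algorithms never construct one. The proofs use only the symmetry and connectedness of the intervals.

A natural next question is whether the $O(h\log n)$ bound of Halving can be attained in polynomial time. Another is whether the factor $\log k$ in Theorem 5 can be removed.

**Limitations:** We do not claim that the powers of $h$ or the numerical constants are optimal. The labels are assumed to be free of noise. The $n^3$ features make a direct implementation costly on large graphs.

## Appendix

### Basic results

The first lemma is the standard accounting for Winnow (Littlestone, 1988).

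**Lemma 1.** *Suppose that RSW has made $p$ false acceptances and $s$ false rejections. Let $p_F$ and $s_F$ count those that occurred at vertices of the shadow $F$. Then $s\le2p+1$, and $p_F-s_F\le4\log n$ for every $F$.*

*Proof.* The total weight starts at $n^3$ and stays positive. A false acceptance adds less than $n^3$, and a false rejection removes at least $n^3/2$. Hence $s<2p+2$. A weight is doubled only when it is below $n^3$, so $2^{p_F-s_F}<2n^3\le n^4$. ∎

The second lemma is the separator theorem of Alon et al. (1990) with vertex costs, and the proof adapts their argument. Djidjev (2000) treats vertex costs in planar graphs. We write $w(S)=\sum_{v\in S}w(v)$.

**Lemma 2.** *Let $H$ be a graph with Hadwiger number at most $h$. Let $w>0$ be a function on its vertices, and put $W=\sum_v w(v)^2$. For every $Y\subseteq V(H)$ there is a set $S$ with $w(S)\le2h^{3/2}\sqrt W$ such that every component of $H-S$ contains at most $|Y|/2$ vertices of $Y$.*

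*Proof.* Put $L=\sqrt{hW}$. Call a set *heavy* if it contains more than half of $Y$, so that any two heavy sets meet. Suppose that $H-S$ has a heavy component whenever $w(S)\le2hL$.

A *configuration* consists of pairwise disjoint, pairwise adjacent, nonempty connected sets $T_1,\dots,T_j$ and a connected heavy set $U$ disjoint from them, such that
$$\partial U\subseteq\bigcup_iT_i,\qquad w(\partial U\cap T_i)\le L\quad\text{for all }i.$$
Necessarily $j\le h$. A heavy component of $H$ gives a configuration with $j=0$. Choose a configuration with $|U|$ least, and discard every $T_i$ that is not adjacent to $U$.

For $v\in U$, let $d_i(v)$ be the least cost of a path inside $U$ from a neighbour of $T_i$ to $v$, counting all its vertices. For $\rho_i\in(0,L/h]$ put
$$B_i=\{v\in U:d_i(v)-w(v)<\rho_i\},\qquad Z_i=\{v\in B_i:d_i(v)\ge\rho_i\}.$$
If $\rho_i$ is uniform, then $v\in Z_i$ with probability at most $hw(v)/L$. We may therefore fix $\rho_i$ so that $w(Z_i)\le hW/L=L$.

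The set $B_i$ contains all neighbours of $T_i$ in $U$, and $T_i\cup B_i$ is connected. If $v\in B_i$ has a neighbour $u\in U\setminus B_i$, then $d_i(v)\ge d_i(u)-w(u)\ge\rho_i$, so $v\in Z_i$.

The set $\partial U\cup\bigcup_iZ_i$ has cost at most $2hL$, so its removal leaves a heavy component $U^*$. This component meets $U$ and avoids $\partial U$, so it lies in $U$. For each $i$, it is either disjoint from $B_i$ or contained in $B_i\setminus Z_i$. There are two cases.

- Suppose that $U^*\cap B_i=\emptyset$ for some $i$. Let $U'$ be the component of $H[U\setminus B_i]$ that contains $U^*$. Then $\partial U'\subseteq\partial U\cup Z_i$ and $\partial U'\cap(T_i\cup B_i)\subseteq Z_i$. Replacing $T_i$ by $T_i\cup B_i$ and $U$ by $U'$ gives a configuration with a smaller heavy set.
- Otherwise take $v\in U^*$. Then $d_i(v)<L/h$ for all $i$. Let $T$ be the union of $\{v\}$ and $j$ paths that attain these values. It is connected and adjacent to every $T_i$. Its cost is at most $L$, where for $j=0$ we use $w(v)\le\sqrt W$. The set $\partial U\cup T$ has cost at most $2hL$, so its removal leaves a heavy component $U'\subseteq U\setminus T$. Then $T_1,\dots,T_j,T$ and $U'$ form a configuration with a smaller heavy set.

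Both cases contradict the choice of $U$. ∎

### The proof of the main conclusions

#### Proof of Theorem 1

Fix $\mu$. For $v,v'\in V$ and $X\subseteq V$, define
$$q(v,X)=\Pr_{z\sim\mu}\{I(v,z)\cap X\ne\emptyset\},\qquad g(v,v')=\mathbb E_{z\sim\mu}\,q(v,I(v',z)).$$
The function $q(v,\cdot)$ is monotone and subadditive, and $q(v,\{v'\})\le g(v,v')$. If $v$ and $v'$ are independent with law $\mu$, then $\mathbb E\,g(v,v')=\gamma(\mu)$.

Let $N=2h$ and draw $v_1,\dots,v_N$ independently from $\mu$. We grow connected sets $B_i$, starting from $B_i=\{v_i\}$. Write $B_{-i}=\bigcup_{l\ne i}B_l$. Call $i$ *active* while $q(v_i,B_{-i})\le1/4$. The sets only grow, so an inactive index stays inactive.

Process the pairs $i<j$ in a fixed order, skipping a pair unless both indices are active. For an active pair, draw $z$ from $\mu$ conditioned on the event
$$I(v_i,z)\cap B_{-i}=\emptyset\quad\text{and}\quad I(v_j,z)\cap B_{-j}=\emptyset.$$
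This event has probability at least $1/2$. Choose a path from $v_i$ to $z$ inside $I(v_i,z)$. It starts outside $I(v_j,z)$, because $v_i\in B_{-j}$, and it ends inside $I(v_j,z)$. Add to $B_i$ the part of the path before its first vertex in $I(v_j,z)$, and add $I(v_j,z)$ to $B_j$. Both sets remain connected and become adjacent. No new overlap between any two sets is created.

Thus $B_i$ and $B_j$ can overlap only if $v_i=v_j$, in which case both indices are inactive from the start. The sets whose indices are active at the end are therefore connected, pairwise disjoint and pairwise adjacent. There are at most $h$ of them, so at least $h$ indices are inactive. Hence, at the end of every run,
$$\sum_l q(v_l,B_{-l})\ge h/4. \tag{1}$$

On the other hand, $B_i$ is covered by $\{v_i\}$ and one set $I(v_i,z)$ for each processed pair containing $i$. Given the past, each such $z$ has a law bounded pointwise by $2\mu$. For $l\ne i$, subadditivity gives
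$$\mathbb E\{q(v_l,B_i)\mid v_1,\dots,v_N\}\le(2N-1)\,g(v_l,v_i).$$
Sum over the ordered pairs $l\ne i$ and use (1). This gives $h/4\le2N^3\gamma(\mu)=16h^3\gamma(\mu)$, which is the first bound.

For the second bound, recall that every tree decomposition has a bag $S$ such that each component of $G-S$ has $\mu$-mass at most $1/2$. Take such a bag with $|S|\le\mathrm{tw}+1$. If $I(a,b)$ misses $S$, then $a$ and $b$ lie in the same component. So $I(a,b)$ meets $S$ with probability at least $1/2$. Order $S$, and let $\theta_v$ be the probability that $v$ is the first element of $I(a,b)\cap S$. By the Cauchy–Schwarz inequality,
$$\gamma(\mu)\ge\sum_{v\in S}\theta_v^2\ge\frac1{4|S|}.\qquad∎$$

#### Proof of Theorem 2

For each $x$ in the support of $\mu$, choose $\pi(x)\in I(r,x)\cap D$. Let $\bar\mu$ be the image of $\mu$ under $\pi$. For signed measures $\lambda,\lambda'$ on $V$, put
$$B(\lambda,\lambda')=\sum_{c,x\in V}\lambda(c)\lambda'(x)\Pr\{I(a,b)\cap J_r(c,x)\ne\emptyset\},$$
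where $a$ and $b$ are independent with law $\bar\mu$. This bilinear form is symmetric, because $J_r$ is symmetric.

For $c,x$ in the support of $\mu$, we have $J_r(c,x)\supseteq I(\pi(c),\pi(x))$. Hence $B(\mu,\mu)\ge\gamma(\bar\mu)\ge\gamma$. For $c,x\in C$, we have $J_r(c,x)\subseteq C$, whereas $I(a,b)\subseteq D$. Hence $B(\nu,\nu)=0$.

Now draw $c$ from $(\mu+K\nu)/(1+K)$, independently of $a$ and $b$, and let $F=F_r(a,b,c)$. The cross terms cancel by symmetry, so
$$\mathbb E\{\mu(F)-K\nu(F)\}=\frac{B(\mu+K\nu,\ \mu-K\nu)}{1+K}=\frac{B(\mu,\mu)-K^2B(\nu,\nu)}{1+K}\ge\frac\gamma{1+K}.$$
Some shadow attains at least this expectation. ∎

#### Proof of Theorem 3

Consider any finite run and use the notation of Lemma 1. If $p=0$, there is at most one mistake. Otherwise $s\le3p$.

Some $D_j$ screens the vertices of $p'\ge p/t$ of the false acceptances. Let $\mu$ be the empirical distribution of these $p'$ vertices. Let $\nu$ be the empirical distribution of the false rejections, or the point mass at $r$ if $s=0$. Then $\nu$ is supported on $C$, and $s\le3tp'$.

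Take the shadow $F$ given by Theorem 2 with $K=3t$. By Lemma 1,
$$4\log n\ \ge\ p_F-s_F\ \ge\ p'\{\mu(F)-3t\,\nu(F)\}\ \ge\ \frac{p\gamma}{t(1+3t)}\ \ge\ \frac{p\gamma}{4t^2}.$$
Therefore $p+s\le4p\le64t^2\gamma^{-1}\log n=t^2M$. ∎

#### Proof of Corollary 1

For (ii), let $C$ be the intersection, which is convex. Reject until a member $r$ of $C$ appears, at the cost of one mistake. Then run RSW with root $r$. Theorem 3 applies with the complements of the halfspaces as $D_1,\dots,D_t$. Part (i) is the case $t=1$.

For (iii), let $r_i$ be the first presented vertex of $C_i$. For each pair of labels $i,j$ seen so far, with $i$ seen first, keep a copy of RSW with root $r_i$. It votes for $i$ when it accepts and for $j$ when it rejects. Predict the label that wins all its votes, or a dummy label if there is none.

At most $k$ mistakes occur on new labels. At any other mistake, the true label has lost some vote, and we update the copy that cast it. The copy for $i,j$ is thus updated only on its own mistakes, and only at vertices of $C_i\cup C_j$. Theorem 3 with $C=C_i$ and $D_1=C_j$ bounds the number of these updates by $M$. ∎

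#### Proof of Theorem 4

We apply Lemma 2 repeatedly, as in the divisions of Frederickson (1987). The costs are chosen to keep most of $A$ out of the separators.

Put $\varepsilon=\sqrt{|A|/k}\le1$. Let $w=1$ on $A$ and $w=\varepsilon$ elsewhere. Put $\sigma=2h^{3/2}$ and $\tau=48\sigma$. For $U\subseteq V(Q)$ and $m\ge0$, define
$$m(U)=|U\cap A'|,\qquad \Psi(U)=\sum_{v\in U}w(v)^2+w(\partial U),\qquad f(m)=8(m+\tau\sqrt m).$$
Call $U$ *good* if $m(U)\ge1$ and $\Psi(U)\le f(m(U))$. The whole vertex set is good, because $\Psi(V(Q))\le2|A|\le8|A'|$. Choose a good set $U$ with $m=m(U)$ least. We claim that $m<\tau^2$.

Suppose that $m\ge\tau^2$. Then $\Psi(U)\le16m$. Since $w\le1$, the sum of $w^2$ over $U\cup\partial U$ is at most $\Psi(U)$. Apply Lemma 2 to $H=Q[U\cup\partial U]$ with $Y=U\cap A'$. It gives a set $S$ with
$$w(S)\le4\sigma\sqrt m\le m/12.$$

Every component of $H-S$ contains at most $m/2$ vertices of $Y$. The components can therefore be grouped into two sets $X_1,X_2$, each containing at most $2m/3$ vertices of $Y$. Indeed, add components to $X_1$ in decreasing order of this count until the count reaches $m/3$.

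Put $U_j=U\cap X_j$ and $m_j=m(U_j)$. Since $\partial U_j\subseteq S\cup(\partial U\cap X_j)$,
$$\Psi(U_1)+\Psi(U_2)\le\Psi(U)+2w(S)\le f(m)+8\sigma\sqrt m. \tag{2}$$
The vertices of $Y$ have cost $1$, so $m_1+m_2\ge m-4\sigma\sqrt m\ge11m/12$. It follows that $m/4\le m_j\le2m/3$ for both $j$. Then $(\sqrt{m_1}+\sqrt{m_2})^2\ge17m/12$, which gives $\sqrt{m_1}+\sqrt{m_2}\ge\frac76\sqrt m$. Therefore
$$f(m_1)+f(m_2)\ge8\left(m-4\sigma\sqrt m+\tfrac76\tau\sqrt m\right)=f(m)+32\sigma\sqrt m. \tag{3}$$
By (2) and (3), one of $U_1,U_2$ is good. This contradicts the choice of $U$ and proves the claim.

The claim gives $\Psi(U)\le16\tau^2$. Take any $i\in U\cap A'$ and let $Z=\partial U\cup((U\cap A)\setminus\{i\})$. A path from $i$ to $A\setminus\{i\}$ either leaves $U$ or ends in $(U\cap A)\setminus\{i\}$, so it meets $Z$. Finally,
$$|Z|\le\Psi(U)/\varepsilon\le16\tau^2/\varepsilon\le2^{18}h^3\sqrt{k/|A|}.\qquad∎$$

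#### Proof of Theorem 5

Consider any finite run. Let $A_\ell$ be the set of labels that ever reach level $\ell$, and put $u_\ell=2^\ell|A_\ell|$. Each mistake either introduces a label or updates exactly one copy. The number of mistakes is therefore at most $k+\sum_{\ell\ge0}u_\ell$.

Let $i\in A_{\ell+1}$. The copy that $i$ held at level $\ell$ received $2^\ell$ updates, each for a mistake of that copy. Suppose that one of them was at a vertex $x\in C_y$ with $y\ne i$. In that round the copy of $y$ accepted $x$ and LSW predicted $i$. Hence the level of $y$ was at least $\ell$, so $y\in A_\ell\setminus\{i\}$.

Let $Z$ attain $\kappa(i,A_\ell)$. The set $I(r_i,x)$ is connected and meets both $C_i$ and $C_y$. The classes that it meets therefore contain a path of $Q$ from $i$ to $y$. It follows that some class $C_z$ with $z\in Z$ screens $x$ from $r_i$. Apply Theorem 3 to the sequence of updates, taking $D_1=\emptyset$ if $Z$ is empty. We obtain
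$$2^\ell\le\max\{1,\kappa(i,A_\ell)\}^2M\qquad\text{for every }i\in A_{\ell+1}. \tag{4}$$

Put $T=2^{36}h^6kM$. For each $\ell$ with $A_\ell\neq\emptyset$ there are two cases.

- If $|A_{\ell+1}|<|A_\ell|/4$, then $u_{\ell+1}\le u_\ell/2$.
- Otherwise Theorem 4 applies with $A=A_\ell$ and $A'=A_{\ell+1}$. Together with (4), it gives $u_\ell\le T$. Since $A_{\ell+1}\subseteq A_\ell$, we get $u_{\ell+1}\le2T$.

As $u_0\le k\le T$, induction shows that $u_\ell\le2T$ for every $\ell$. In particular, $A_\ell$ is empty when $2^\ell>2T$.

The levels with $2^\ell\le T/k$ contribute at most $2T$ in total, because $u_\ell\le2^\ell k$. At most $\log k+2$ levels satisfy $T/k<2^\ell\le2T$. The number of mistakes is thus at most $k+2T(\log k+3)$. ∎

#### Proof of Proposition 1

Fix a root. Each of the $n^2$ sets $J_r(c,x)$ is a union of at most $n^2$ intervals and can be computed in $O(n^3)$ operations. Each of the $n^4$ statements $x\in F_r(a,b,c)$ can then be decided in $O(n)$ operations. A prediction or update scans $n^3$ weights. Every weight is a power of two whose exponent is bounded in absolute value by the number of updates, which is polynomial by the mistake bounds above. ∎

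#### Proof of Proposition 2

First join $k/2$ copies of $K_h$ in a row by bridges, and place the remaining vertices on a pendant path. The Hadwiger number is $h$. Reserve two labels for each copy, label its vertices arbitrarily with them, and give the pendant path the label of the vertex to which it is attached. Every such labelling is convex. The adversary can therefore contradict the learner at all $kh/2$ clique vertices.

Next take a path on $n$ vertices, which has Hadwiger number $2$. Divide it into $k/2$ segments, each with at least $n/k$ vertices. Reserve two labels for each segment and split the segment at an unknown threshold. By presenting midpoints and contradicting the learner, the adversary forces $\lfloor\log(n/k)\rfloor$ mistakes in each segment. Choose whichever of the two graphs gives the larger bound. ∎

#### Proof of Proposition 3

Let $D$ be a component of $G-C_i$. Two nonadjacent vertices of $\partial D\subseteq C_i$ would be joined by an induced path through $D$. Hence $\partial D$ is a clique.

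The classes are connected, so the components of $G-C_i$ correspond to those of $Q-i$. Their number is at most the degree of $i$ in a fixed spanning tree of $Q$. Summing over $i$ shows that at most $2(k-1)\omega$ vertices of $G$ have a neighbour with a different label.

Take any spanning tree of $G$. Its edges between different classes form a forest on these vertices, so there are fewer than $2k\omega$ such edges. List the vertices in depth-first order of the tree. The traversal uses each tree edge twice, so the list splits into at most $4k\omega$ maximal runs of equal labels.

Predict the label of a nearest previously presented vertex in this list. Allow one mistake for the first presented vertex of each run. At any later mistake in that run, the chosen vertex lies outside the run. Consider the gap, on that side, between the outermost presented vertex of the run and the nearest presented vertex beyond the run. The mistake shrinks this gap to at most half its length. The gap never increases and lies between $1$ and $n$. Each side of the run therefore accounts for at most $\log n$ mistakes. ∎
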